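# Quadratic Ranking Functions for Integer Linear-Constraint Loops

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a multipath loop over integer variables, described by linear constraints, does it have a ranking function, or a lexicographic ranking function, built from quadratic polynomials with rational coefficients? For linear functions both questions are coNP-complete, and they are solved by passing to the integer hull. For quadratic functions the integer hull loses information, and the set of ranking functions need not even be semialgebraic. We prove that both questions are nevertheless decidable. A ranking function, of least dimension in the lexicographic case, can be synthesized in exponential time, and in polynomial time when the number of variables is fixed. Here all initial states are allowed, and lexicographic functions are defined as by Ben-Amram and Genaim. The main tool is a bound on the solutions of any linear family of quadratic inequalities that must hold at all integer points of given polyhedra. We also show that the lexicographic problem is PSPACE-hard. In degree three it is at least as hard as solving cubic Pell equations under linear side constraints, and in degree four it is undecidable.

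## 1 Introduction

A ranking function proves that a loop terminates by giving its states values that are bounded below and drop in every iteration. A termination tool searches for such a function within a fixed class. The search is *complete* if it fails only when the class contains no ranking function for the loop.

Ben-Amram and Genaim [2014] pointed out that completeness depends on the domain of the variables. Programs compute with integers, whereas the usual synthesis methods reason about rationals. They closed this gap for linear and lexicographic-linear ranking functions. Their solution uses the fact that a linear inequality holds at the integer points of a polyhedron exactly when it holds on the convex hull of these points.

For non-linear ranking functions the gap has remained. Consider the loop

$$\textit{while } (-w\le y\le w) \textit{ do } \ 2x'\le x\le 2x'+1,\ \ y'=y+2x+1,\ \ w'=w \tag{1}$$

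where primes mark the values after an iteration. The variable $x$ is halved and rounded down until it settles at $0$ or $-1$, after which $y$ drifts out of its range. Termination is proved by the lexicographic ranking function $\langle x^2+x,\ w-(2x+1)y\rangle$. However, the transition polyhedron is its own integer hull, and it contains the fixed point $x=-\frac12$, $y=w=0$. No method that is sound over the rationals can handle this loop, even after computing the integer hull.

There is also no hope of describing all quadratic ranking functions in real arithmetic. For the loop

$$\textit{while } (x\ge 0) \textit{ do } \ x'=x-1,\ \ y'=y$$

the function $x+y^2+by+c$ is a ranking function exactly when $y^2+by+c\ge0$ for all integers $y$. These pairs $(b,c)$ form a region with infinitely many edges. A single candidate can be checked [Del Pia et al. 2017], so enumeration finds a ranking function if there is one. The difficulty is to know when to stop.

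We give a complete algorithm for quadratic and lexicographic-quadratic ranking functions with rational coefficients. For a loop of bit-size $L$ with $n$ integer variables, any number of paths and no precondition, it runs in time $L^{\mathrm{poly}(n)}$. We know of no earlier complete algorithm for polynomial ranking functions of degree above one over the integers. Together with our lower bounds, this gives the following picture.

| Degree | Existence of a lexicographic ranking function over $\mathbb Z$ |
|---|---|
| 1 | coNP-complete [Ben-Amram and Genaim 2014] |
| 2 | in EXPTIME and PSPACE-hard; in PTIME for fixed $n$ (Theorems 4.7 and 5.3) |
| 3 | at least as hard as cubic Pell equations with linear constraints (Theorem 5.4) |
| 4 or more | undecidable (Theorem 5.4) |

The upper bound rests on Theorem 3.7, which applies to any requirement that is linear in the unknown coefficients and quadratic in the integer variables. We first ask only that each polynomial be bounded below, which is a condition of real arithmetic. We then show that either the original requirement has small solutions spanning all remaining candidates, or a few integer points confine the candidates to a space of lower dimension. The second case can occur only as many times as there are unknowns.

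Section 2 fixes the definitions. Section 3 bounds the solutions of quadratic constraints, and Section 4 turns the bound into a synthesis algorithm. Section 5 contains the lower bounds. Related work is discussed in Section 6, and Section 7 lists what remains open.

## 2 Preliminaries

### 2.1 Integer Points and Convex Sets

We write $|x|$ for the sum of the absolute values of the entries of $x$, and $I(\mathcal P)$ for the set of integer points of a rational polyhedron $\mathcal P$. The *height* of a collection of integer vectors or polynomials is the largest absolute value of an entry or coefficient, or $2$ if this is larger. Each occurrence of $\mathrm{poly}$ denotes a polynomial that does not depend on the input.

A *linear set* is a set $b+\mathbb Nr_1+\dots+\mathbb Nr_k$ with integer base $b$ and integer periods $r_i$. Its height is that of these vectors.

**Lemma 2.1.** If $\mathcal P\subseteq\mathbb Q^k$ has bit-size $L$, then $I(\mathcal P)$ is a finite union of linear sets with at most $k$ periods and height at most $2^{\mathrm{poly}(L)}$.

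*Proof.* The polyhedron is the sum of a polytope and a cone, both with generators of polynomial bit-size [Schrijver 1986, Th. 10.2]. By Carathéodory's theorem, an integer point of $\mathcal P$ is a point of the polytope plus a non-negative combination of at most $k$ integer generators of the cone. Subtracting the integer parts of the multipliers leaves an integer point of $\mathcal P$ of polynomial bit-size, which serves as the base. ∎

We use three further results. The first is Helly's theorem: convex subsets of $\mathbb R^m$ have a common point if every $m+1$ or fewer of them do, provided that they are finitely many or all compact. The second is that integer linear programming in dimension $k$ takes time $k^{O(k)}\mathrm{poly}(L)$ [Kannan 1987]. The third is the following special case of [Khachiyan and Porkolab 2000, Th. 1.1].

**Theorem 2.2 (Khachiyan–Porkolab).** Let $Y\subseteq\mathbb R^m$ be a convex set defined by a prenex formula over the reals with at most two quantifier blocks, each of at most $k$ variables. Suppose that the atoms are polynomial inequalities of degree at most $3$ and height at most $H$. If $Y$ contains an integer point, it contains one of height at most
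$$H^{2^{\mathrm{poly}(k+m)}}. \tag{2}$$
The bound is independent of the number of atoms.

A fixed step that raises a height bound to the power $2^{\mathrm{poly}(k+m)}$ can be repeated $\mathrm{poly}(k+m)$ times, and the resulting bound still has the form (2). We use this several times.

### 2.2 Loops and Ranking Functions

A *multipath linear-constraint loop* over $n$ integer variables is given by polyhedra $\mathcal Q_1,\dots,\mathcal Q_s\subseteq\mathbb Q^{2n}$, each specified by linear inequalities. Its *transitions* are the pairs $(x,x')$ in $T_1=\bigcup_h I(\mathcal Q_h)$. For a polynomial $\rho$ in $n$ variables, put $\Delta\rho(x,x')=\rho(x)-\rho(x')$. The next definition is that of Ben-Amram and Genaim [2014], with polynomials in place of affine functions.

**Definition 2.3.** A tuple $\langle\rho_1,\dots,\rho_d\rangle$ of polynomials with rational coefficients is a *lexicographic ranking function of dimension $d$* if every transition has an index $i$ such that
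$$\Delta\rho_j(x,x')\ge0\ \ (j<i),\qquad \rho_j(x)\ge0\ \ (j\le i),\qquad \Delta\rho_i(x,x')\ge1 .$$
It is an *LQRF* if all components have degree at most two. A *QRF* is an LQRF of dimension one.

A loop with a lexicographic ranking function terminates from every state.

**Example 2.4.** In Loop (1), let $\rho_1=x^2+x$, which is non-negative on $\mathbb Z$. Then $\Delta\rho_1$ equals $t(3t+1)$ when $x=2t$, and $(t+1)(3t+2)$ when $x=2t+1$. It is positive except when $x=x'\in\{0,-1\}$, where it is zero. On these transitions $\rho_2=w-(2x+1)y$ is non-negative and drops by one. The transitions left for $\rho_2$ lie in two parallel subspaces. A linear first component would leave a single face of the polyhedron.

**Definition 2.5.** The problems QuadRF($\mathbb Z$) and LexQuadRF($\mathbb Z$) are as follows.

*Instance:* a multipath linear-constraint loop over the integers.

*Question:* does it have a QRF (respectively, an LQRF of any dimension)?

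## 3 Quadratic Constraints Have Small Solutions

By Lemma 2.1, it suffices to study inequalities that must hold on $\mathbb N^k$. Section 3.1 treats one polynomial, and Section 3.2 treats polynomials with unknown coefficients. We write a polynomial of degree at most two as $q=F+\ell+c$, where $F$ is a quadratic form, $\ell$ a linear form and $c$ a constant. The form $F$ is *copositive* if $F\ge0$ on $\mathbb R_+^k$.

### 3.1 A Single Polynomial

This subsection adapts arguments of Vavasis [1990] and Del Pia et al. [2017]. Let $F$ be an integer form of height at most $H$, and let $G\ge(2(k+1)H)^{k+1}$ be an integer.

**Lemma 3.1.** For every non-empty set $S$ of indices there is a non-zero $r\in\mathbb N^k$, with $|r|\le G$, such that $r/|r|$ minimizes $F$ on the simplex $\{y\ge0 : |y|=1,\ \mathrm{supp}(y)\subseteq S\}$.

*Proof.* Take a minimizer, and let $S'$ be its support. Together with a suitable $\mu$, it belongs to the polytope
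$$\{(y,\mu): y\ge0,\ |y|=1,\ \mathrm{supp}(y)\subseteq S',\ \partial_iF(y)=\mu \text{ for } i\in S'\}.$$
For two points of this polytope we have $\mu=\nabla F(y)\cdot y'=\nabla F(y')\cdot y=\mu'$. Since $2F(y)=\mu$, the form is constant there, so a vertex is also a minimizer. By Cramer's rule, the entries of a vertex have a common denominator at most $G$. ∎

**Definition 3.2.** Suppose that $F$ is copositive. A *null direction* is a non-zero $r\in\mathbb N^k$ with $|r|\le G$ and $F(r)=0$. A set of indices is *definite* if it contains the support of no null direction. The *core* consists of the $x\in\mathbb N^k$ for which $\{i: x_i\ge G\}$ is definite.

For example, the null directions of $(x_1-x_2)^2$ are multiples of $(1,1)$, and its core consists of two strips along the axes.

**Lemma 3.3.** Suppose that $F$ is copositive.

(a) If $y\ge0$ has definite support, then $F(y)\ge|y|^2/G^2$.

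(b) Every $x\in\mathbb N^k$ can be written as $b+t_1r_1+\dots+t_pr_p$, where $b$ is in the core, $p\le k$, the $r_i$ are null directions and the $t_i$ are positive integers.

(c) Let $\tilde q$ have degree at most two and real coefficients of absolute value at most $M$. Suppose that its quadratic part satisfies $\tilde F(y)\ge\gamma|y|^2$ for all $y\ge0$ of definite support, where $0<\gamma\le2$. Then every $x$ in the core satisfies
$$\tilde q(x)\ge\gamma|x|^2-(M+2)(2kG+1)(|x|+1).$$

*Proof.* Part (a) follows from Lemma 3.1, since the vector $r$ obtained there has $F(r)\ge1$.

For (b), suppose that $x$ is outside the core. Take a null direction $r$ supported in $\{i:x_i\ge G\}$, and subtract it as often as possible. This is possible at least once, and afterwards some entry in the support of $r$ is smaller than $G$. Hence the core is reached within $k$ such steps.

For (c), obtain $y$ from $x$ by zeroing the entries smaller than $G$. Then $y$ has definite support, and $|x|^2-|y|^2\le2kG|x|$. Therefore
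$$\tilde F(x)\ge\tilde F(y)-2MkG|x|\ge\gamma|x|^2-(M+2)\,2kG|x|.$$
The other terms of $\tilde q(x)$ have total absolute value at most $M(|x|+1)$. ∎

Part (b) is used through the following identity, valid for any $q=F+\ell+c$ with $F(r_i)=0$ for all $i$:
$$q\Big(b+\sum_i t_ir_i\Big)=q(b)+\sum_i t_i\big(\ell(r_i)+\nabla F(r_i)\cdot b\big)+\sum_{i<h}t_it_h\,\nabla F(r_i)\cdot r_h. \tag{3}$$
Note that if $F$ is copositive, $r\ge0$ and $F(r)=0$, then $r$ minimizes $F$ on the orthant, so $\nabla F(r)\ge0$.

**Lemma 3.4.** Let $q$ be an integer polynomial in $k$ variables, of degree at most two and height at most $H$. Either $q$ is negative at a point of $\mathbb N^k$ of height at most $H^{\mathrm{poly}(k)}$, or $q\ge0$ on $\mathbb N^k$. In the latter case its zeros in $\mathbb N^k$ form a finite union of linear sets with at most $k$ periods and height at most $H^{\mathrm{poly}(k)}$.

*Proof.* Take the least admissible $G$. If $F$ is not copositive, Lemma 3.1 gives $r$ with $F(r)\le-1$, and then $q(2HGr)<0$. If $F$ is copositive and $\ell(r)<0$ for a null direction $r$, then $q((H+1)r)<0$.

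Otherwise, let $q(x)\le0$ and decompose $x$ by Lemma 3.3(b). All terms of (3) after the first are non-negative, so $q(b)\le q(x)\le 0$. By parts (a) and (c) of that lemma, $|b|\le H^{\mathrm{poly}(k)}$. This provides a small negative point whenever there is a negative point. If there is none, every term of (3) vanishes. Then $q$ vanishes on all of $b+\sum_i\mathbb Nr_i$, and this set contains $x$. ∎

### 3.2 Polynomials with Unknown Coefficients

**Definition 3.5.** A *quadratic system* is a finite family of integer polynomials $q_j(\lambda;x)$, homogeneous linear in $m$ unknowns $\lambda$ and of degree at most two in $k$ variables $x$. Its solutions form the cone
$$C=\{\lambda\in\mathbb Q^m: q_j(\lambda;x)\ge0\text{ for all } j \text{ and all } x\in\mathbb N^k\}.$$
A *test* is a pair $(j,x)$ with $x\in\mathbb N^k$. For a finite set $X$ of tests, $C_X$ consists of the $\lambda\in\mathbb Q^m$ such that every $q_j(\lambda;\cdot)$ is bounded below on $\mathbb R_+^k$, and $q_j(\lambda;x)\ge0$ for all $(j,x)\in X$.

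Thus $C_X$ is the set of rational points of a convex cone defined by a real formula with two quantifier blocks. We write $F_j$ and $\ell_j$ for the parts of $q_j$ that are quadratic and linear in $x$.

**Lemma 3.6.** We have $C\subseteq C_X$. If $\lambda\in C_X$, then $F_j(\lambda;\cdot)$ is copositive, and each of its zeros $r\ge0$ satisfies $\ell_j(\lambda;r)\ge0$ and $\nabla F_j(\lambda;r)\ge0$.

*Proof.* Round the entries of $y\in\mathbb R_+^k$ independently to neighbouring integers, preserving their expectations. For $q$ of degree at most two, the expected value at the rounded point differs from $q(y)$ by at most $\frac14\sum_i|a_i|$, where $a_i$ is the coefficient of $x_i^2$. Hence $q$ is bounded below on $\mathbb R_+^k$ if it is bounded below on $\mathbb N^k$. This proves the inclusion.

Copositivity and the claim on $\ell_j$ follow by evaluating $q_j$ at $tr$ as $t\to\infty$. The claim on the gradient was noted after (3). ∎

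**Theorem 3.7.** For a quadratic system of height $H$, the linear span of $C$ is spanned by integer members of $C$ of height at most $H^{2^{\mathrm{poly}(k+m)}}$. Moreover, $C$ and $C_X$ have the same span for some set $X$ of at most $m(m+1)$ tests, whose points obey the same height bound. The bounds do not depend on the number of polynomials in the system.

*Proof.* We build $X$ in rounds, starting from the empty set. Each round either finishes the proof or lowers the dimension of $V=\mathrm{span}\,C_X$. Within a round, call a number *small* if it is at most $\hat H^{2^{\mathrm{poly}(k+m)}}$, where $\hat H$ is the height of the system together with the current tests. We may assume $V\neq\{0\}$.

*Step 1: a generic candidate.* We choose a basis $v_1,\dots,v_d$ of $V$ consisting of small integer members of $C_X$. Suppose that the vectors chosen so far do not span $V$. Cramer's rule gives a small integer linear form $h$ that vanishes on them and is positive somewhere on $C_X$. After scaling, $C_X$ has an integer point with $h\ge1$, and Theorem 2.2 supplies a small one. This is repeated at most $m$ times.

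Put $\lambda^0=v_1+\dots+v_d$. A linear form that is non-negative on $C_X$ either vanishes on $V$ or is positive at $\lambda^0$.

Choose a small $G$ that is admissible for all the copositive forms $F_j(\lambda^0;\cdot)$. Null directions, definite sets and the core for index $j$ will refer to this form. If $r$ is a null direction for $j$, then $F_j(\lambda;r)$ is non-negative on $C_X$ and zero at $\lambda^0$. Therefore
$$F_j(\lambda;r)=0\quad\text{for all }\lambda\in V. \tag{4}$$
By Lemma 3.6, the forms $\lambda\mapsto\ell_j(\lambda;r)$ and $\lambda\mapsto\partial_iF_j(\lambda;r)$ are then non-negative on $C_X$. Let $\Phi$ consist of those among them, over all $j$, $r$ and $i$, that do not vanish on $V$. Each is at least $1$ at $\lambda^0$.

*Step 2: constraints with a margin.* Let $V_{\mathbb R}$ be the real span of $V$. Let $U$ be the set of $\lambda\in V_{\mathbb R}$ such that

- $\varphi(\lambda)\ge1$ for all $\varphi\in\Phi$; and
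- $F_j(\lambda;y)\ge2|y|^2$ for all $j$ and all $y\ge0$ whose support is definite for $j$.

This set is closed and convex, and it contains $2G^2\lambda^0$ by Lemma 3.3(a).

Call a test $(j,x)$ *live* if $x$ is in the core for $j$ and the form $q_j(\cdot;x)$ does not vanish on $V$. Say that $\lambda$ *passes* this test if $q_j(\lambda;x)\ge(1+|x|)^2$. We need three facts.

(i) *A rational $\lambda\in U$ that passes all live tests belongs to $C$.* Indeed, $q_j(\lambda;\cdot)$ is non-negative on the core. Decompose any other point by Lemma 3.3(b). Identity (3) applies because of (4), and all its terms are non-negative.

(ii) *If $\lambda\in U$ and $|\lambda|\le\beta$, then $\lambda$ passes every live test with $|x|>\tau(\beta)$*, where $\tau(\beta)=(H\beta+2)(2kG+1)+3$. This follows from Lemma 3.3(c) with $\gamma=2$ and $M=H\beta$.

(iii) *Let $E=\sum_i|v_i|$ and $K=1+4HGE$. If $\lambda\in U$, $e\in V_{\mathbb R}$ and $|e|\le2E$, then $K\lambda+e$ lies in $U$ and passes every test that $\lambda$ passes.* This follows from
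$$|\varphi(e)|\le2HG|e|,\qquad |F_j(e;y)|\le H|e||y|^2,\qquad |q_j(e;x)|\le H|e|(1+|x|)^2 .$$

Let $[\lambda]$ be the integer vector obtained by rounding down the coordinates of $K\lambda$ in the basis $v_1,\dots,v_d$. Fact (iii) applies to $[\lambda]$ and to each $[\lambda]+v_i$.

Let $U_N$ consist of the members of $U$ that pass all live tests with $|x|\le N$. If $U_N$ is non-empty, it contains an integer point by (iii). By Theorem 2.2 it then contains a point of norm at most
$$\beta(N)=(N+\hat H)^{2^{\mathrm{poly}(k+m)}}.$$
Define $N_0=0$ and $N_{i+1}=\max\{N_i,\tau(\beta(N_i))\}$ for $0\le i\le m+1$. All these numbers are small.

*Step 3: the case $U_{N_{m+1}}\ne\emptyset$.* For $0\le i\le m+1$, choose $\mu_i\in U_{N_i}$ with $|\mu_i|\le\beta(N_i)$. By (ii), $\mu_i$ passes every live test, except possibly those with
$$N_i<|x|\le N_{i+1}.$$
These $m+2$ ranges are disjoint. Any $m+1$ live tests therefore avoid one of the ranges, and are all passed by the corresponding $\mu_i$.

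Apply Helly's theorem inside the compact convex set $\{\lambda\in U:|\lambda|\le\beta(N_{m+1})\}$. It yields one $\lambda$ in this set that passes all live tests. By (iii) and (i), the small integer vectors $[\lambda],[\lambda]+v_1,\dots,[\lambda]+v_d$ belong to $C$. They span $V$, and $C\subseteq C_X\subseteq V$, so the construction is finished.

*Step 4: the case $U_{N_{m+1}}=\emptyset$.* By Helly's theorem there is a set $X'$ of at most $m+1$ live tests, with $|x|\le N_{m+1}$, such that no member of $U$ passes them all.

We claim that for some $(j,x)\in X'$ the form $q_j(\cdot;x)$ vanishes on $C_{X\cup X'}$. Otherwise, adding one member of this cone for each test gives $\nu\in C_{X\cup X'}$ at which all these forms are positive. By Lemma 3.6, $2G^2\lambda^0+t\nu$ belongs to $U$ for every $t\ge0$. For large $t$ it passes all tests in $X'$, a contradiction.

The form of a live test does not vanish on $V$. Hence the span of $C_{X\cup X'}$ is a proper subspace of $V$, and we start another round with $X\cup X'$.

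Step 4 occurs at most $m$ times. Each round raises the height bound to the power $2^{\mathrm{poly}(k+m)}$, which proves the stated bounds. ∎

In the linear case, nonexistence of a ranking function is witnessed by a few transitions and rays [Ben-Amram and Genaim 2014]. The following is the quadratic counterpart.

**Corollary 3.8.** If a loop has no QRF, then it has a set of $O(n^4)$ transitions with the following property: no QRF $\rho$ for this finite set has both $\rho$ and $\Delta\rho$ bounded below on $T_1$.

*Proof.* Use Lemma 2.1 to write $\delta\ge0$, $\rho\ge0$ and $\Delta\rho-\delta\ge0$ on $T_1$ as a quadratic system. Its unknowns are $\delta$ and the coefficients of $\rho$. Since $\delta$ vanishes on $C$, it vanishes on the cone $C_X$ of Theorem 3.7. Take the transitions underlying $X$. A function $\rho$ as in the statement would give a member of $C_X$ with $\delta=1$, by the rounding argument of Lemma 3.6. ∎

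## 4 LexQuadRF($\mathbb Z$) is in EXPTIME

Fix a loop of bit-size $L$. Let $m=(n+1)(n+2)/2$ be the number of coefficients of a quadratic polynomial in $n$ variables. Section 4.1 reduces the problem to a search in bounded boxes, Section 4.2 provides the search procedures, and Section 4.3 combines them.

### 4.1 The Ranking Chain

We follow the greedy scheme of Alias et al. [2010] and Ben-Amram and Genaim [2014]. For a set $T$ of transitions, let $C(T)$ be the cone of rational polynomials $\rho$ of degree at most two with $\rho(x)\ge0$ and $\Delta\rho(x,x')\ge0$ on $T$. Define
$$T_{i+1}=\{t\in T_i:\Delta\rho(t)=0\text{ for all }\rho\in C(T_i)\}.$$
Let $\rho_i$ be the sum of any integer members of $C(T_i)$ that form a basis of its span. Then $T_{i+1}$ is exactly the set of zeros of $\Delta\rho_i$ in $T_i$.

**Lemma 4.1.** The chain is constant from $T_m$ on. The loop has an LQRF of dimension at most $d$ if and only if $T_{d+1}=\emptyset$, and then $\langle\rho_1,\dots,\rho_d\rangle$ is one.

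*Proof.* Let $W_i$ be the space of polynomials $\rho$ of degree at most two with $\Delta\rho=0$ on $T_i$. These spaces increase, and their dimensions lie between $1$ and $m$. If $T_{i+1}\ne T_i$, then $\rho_i\in W_{i+1}\setminus W_i$. If $T_{i+1}=T_i$, the chain stays constant. This proves the first claim.

If $T_{d+1}=\emptyset$, each transition lies in some $T_i\setminus T_{i+1}$ with $i\le d$. There $\Delta\rho_i$ is a positive integer, and Definition 2.3 holds with this $i$.

Conversely, let $\langle\sigma_1,\dots,\sigma_d\rangle$ be an LQRF. Let $S_i$ be the set of transitions on which $\Delta\sigma_1,\dots,\Delta\sigma_{i-1}$ vanish. Then $\sigma_i\in C(S_i)$ and $S_{d+1}=\emptyset$. If $T_i\subseteq S_i$, then $\sigma_i\in C(T_i)$, so $T_{i+1}\subseteq S_{i+1}$. By induction, $T_{d+1}=\emptyset$. ∎

**Lemma 4.2.** There are integers $\Lambda\le B$, computable from $L$ and $n$ and of bit-size $\mathrm{poly}(L)\,2^{\mathrm{poly}(n)}$, such that the following hold for all $i\le m$, where $T_i^B=T_i\cap[-B,B]^{2n}$.

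(a) The span of $C(T_i)$ is spanned by integer members of $C(T_i)$ of height at most $\Lambda$.

(b) An integer member of $C(T_i^B)$ of height at most $\Lambda$ belongs to $C(T_i)$.

(c) If $T_i^B$ is empty, so is $T_i$.

*Proof.* Suppose that $T_i$ is a finite union of linear sets with at most $2n$ periods and height at most $H$. For $i=1$ this holds with $H=2^{\mathrm{poly}(L)}$. Substituting the parametrizations of these sets into $\rho\ge0$ and $\Delta\rho\ge0$ gives a quadratic system whose cone is $C(T_i)$.

Theorem 3.7 provides a basis, and hence a choice of $\rho_i$, of height at most $H^{2^{\mathrm{poly}(n)}}$. Apply Lemma 3.4 to $\Delta\rho_i$ on each linear set. It shows that $T_{i+1}$ is again a finite union of linear sets with at most $2n$ periods, now of height at most $H^{2^{\mathrm{poly}(n)}}$.

Let $\Lambda$ bound all the heights obtained in $m$ such steps. This gives (a), and (c) holds because the base of a linear set belongs to it. For (b), apply Lemma 3.4 to $\rho$ and $\Delta\rho$ on each linear set. If either is negative somewhere on $T_i$, it is negative at a transition of height at most $\Lambda^{\mathrm{poly}(n)}$. Take this bound as $B$. ∎

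### 4.2 Searching a Polytope

The linear sets above are too numerous to list, so the algorithm uses polytopes instead. In this subsection $\mathcal P\subseteq\mathbb Q^k$ is a polytope given by integer inequalities, and $L\ge k$ bounds the bit-size of all the data. Lemmas 4.3–4.5 use ideas from integer optimization, credited in Section 6. We prove them because we need their dependence on $k$.

A *cell* of $\mathcal P$ is obtained by restricting the slack of each inequality either to $\{0\}$ or to an interval $[2^e,2^{e+1}-1]$. We consider only cells that contain an integer point.

**Lemma 4.3.** If $x$ and $y$ are integer points of one cell, then $2x-y\in I(\mathcal P)$. In time $L^{\mathrm{poly}(k)}$ one can list all cells, and a subset of $I(\mathcal P)$ with the same convex hull as $I(\mathcal P)$.

*Proof.* Each slack at $y$ is at most twice the corresponding slack at $x$, which gives the first claim. The cell of an integer point is determined by its position relative to $\mathrm{poly}(L)$ hyperplanes, so there are $L^{O(k)}$ cells. To list them, choose the slack ranges one inequality at a time, and discard choices without integer points by integer programming. The same bound holds for the number of partial choices.

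By the first claim, a cell containing a vertex of the integer hull contains no other integer point. One integer point from each cell therefore gives the required subset. ∎

**Lemma 4.4.** Suppose that an oracle, given $x\in I(\mathcal P)$, either accepts $x$ or returns a *cut* $a\cdot(y-x)\ge1$, where $a$ is an integer vector of bit-size $\mathrm{poly}(L)$. In $L^{\mathrm{poly}(k)}$ steps and oracle calls one can either find an accepted point, or obtain cuts that together exclude every point $y\in I(\mathcal P)$.

*Proof.* Treat each residue class of $\mathbb Z^k$ modulo $(k+1)!$ separately. Let $Y$ be the convex hull of the points of this class that lie in $\mathcal P$ and satisfy the cuts so far. Suppose that $Y$ is non-empty and has dimension $d$. After an affine substitution, Lemma 4.3 lists points of the class that generate $Y$. Choose $d+1$ of them spanning a simplex $\Sigma$ of largest volume. Its centroid $g$ is an integer point, and we query it.

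By maximality, all barycentric coordinates of the generators are at least $-1$. Hence $\mathrm{vol}\,Y\le(d+2)^d\,\mathrm{vol}\,\Sigma$.

Suppose that a cut is returned. Let $v$ be a vertex of $\Sigma$ minimizing $a\cdot(v-g)$, with value $-h\le0$. The values at the vertices sum to zero, so none exceeds $dh$. Thus $a\cdot(y-g)\le0$ on the simplex $v+(\Sigma-v)/(d+1)$, and the cut removes this simplex. Either the dimension of $Y$ drops, or its volume is multiplied by at most $1-(k+2)^{-2k}$.

The volume starts below $2^{\mathrm{poly}(L)}$ and is at least $1/d!$ while the dimension is $d$. So each class needs at most $(k+2)^{2k}\mathrm{poly}(L)$ queries. ∎

**Lemma 4.5.** Given an integer polynomial $q$ of degree at most two, one can find $x\in I(\mathcal P)$ with $q(x)<0$, or establish that there is none, in time $L^{\mathrm{poly}(k)}$.

*Proof.* Apply Lemma 4.4 to each cell. The oracle accepts $x$ if $q(x)<0$, and otherwise returns $a=-\nabla q(x)$.

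Suppose that a minimizer $x^*$ of $q$ on $I(\mathcal P)$ has $q(x^*)<0$. Let $x$ be a rejected point of the same cell. Since $2x^*-x\in I(\mathcal P)$,
$$2F(x^*-x)=q(x)+q(2x^*-x)-2q(x^*)\ge0 .$$
Consequently $\nabla q(x)\cdot(x^*-x)=q(x^*)-q(x)-F(x^*-x)\le-1$. No cut in this cell excludes $x^*$, so the search there ends with an accepted point. ∎

The next lemma replaces the passage to a face in the linear algorithm.

**Lemma 4.6.** Suppose that $q$ is as above and $q\ge0$ on $I(\mathcal P)$. In time $L^{\mathrm{poly}(k)}$ one can list affine subspaces $A$, each spanned by points of $I(\mathcal P)$, such that the zeros of $q$ in $I(\mathcal P)$ are exactly the points of the sets $I(\mathcal P\cap A)$.

*Proof.* Let $x$ and $y$ be zeros that lie in one cell and are congruent modulo $2$. Then
$$q(x+t(y-x))=t(t-1)F(y-x).$$
Both $t=\frac12$ and $t=-1$ give points of $I(\mathcal P)$, which forces $F(y-x)=0$. By polarization, $F$ vanishes on the span of the differences of all zeros in this cell and parity class. So $q$ is affine on their affine hull $A$, and hence zero there.

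It remains to compute $A$ for each cell and class. Parametrize the class, and find a zero by applying Lemma 4.5 to $q-1$. For each integer equation $h=0$ of the hull found so far, search in the same way for a zero with $h\ge1$ or $h\le-1$. The hull can be enlarged at most $k$ times. ∎

### 4.3 Synthesizing a Ranking Function

**Algorithm 1.** *Input:* the polyhedra $\mathcal Q_1,\dots,\mathcal Q_s$. *Output:* an LQRF, or NONE.

1. Compute $\Lambda$ and $B$. Let $\mathcal L$ be the list of polytopes $\mathcal Q_h\cap[-B,B]^{2n}$.
2. For $i=1,\dots,m$:
   - (a) If no member of $\mathcal L$ has an integer point, return $\langle\rho_1,\dots,\rho_{i-1}\rangle$.
   - (b) Find integer members of $C(T_i)$, of height at most $\Lambda$, that form a basis of its span. Let $\rho_i$ be their sum.
   - (c) Replace each $\mathcal P\in\mathcal L$ by the polytopes $\mathcal P\cap A$ that Lemma 4.6 gives for $\Delta\rho_i$.
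3. Return NONE.

**Theorem 4.7.** For an integer multipath linear-constraint loop of bit-size $L$ with $n$ variables, Algorithm 1 runs in time $L^{\mathrm{poly}(n)}$. It returns an LQRF of least dimension if the loop has one with rational coefficients, and NONE otherwise. Hence QuadRF($\mathbb Z$) and LexQuadRF($\mathbb Z$) are in EXPTIME, and in PTIME for every fixed $n$.

*Proof.* At the start of iteration $i$, the integer points of the members of $\mathcal L$ form $T_i^B$. Step (c) preserves this invariant. Correctness and minimality then follow from Lemmas 4.1 and 4.2(c). A QRF exists exactly when $T_2$ is empty.

We implement Step (b) by extending a linearly independent set. For each integer equation $h=0$ of its span, apply Lemma 4.4 to the box $[-\Lambda,\Lambda]^m$ of coefficient vectors, once with $h\ge1$ and once with $h\le-1$. Given a candidate $\rho$, the oracle uses Lemma 4.5 to look for a transition in $T_i^B$ at which $\rho$ or $\Delta\rho$ is negative.

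If there is none, the oracle accepts, and $\rho\in C(T_i)$ by Lemma 4.2(b). Otherwise, evaluation at that transition is an integer linear form $a$ in the coefficients, with $a\cdot\rho\le-1$ and $a\cdot\sigma\ge0$ for all $\sigma\in C(T_i)$. So the cut $a\cdot(\sigma-\rho)\ge1$ excludes no member of $C(T_i)$. By Lemma 4.2(a), the set is extended until it is a basis.

Each subspace $A$ is spanned by integer points of the box and is contained in the subspace it replaces. Thus every polytope in $\mathcal L$ has bit-size polynomial in $L$ and $\log B$, which is $L^{\mathrm{poly}(n)}$. All searches take place in dimension $2n$ or $m$, and each iteration multiplies the length of $\mathcal L$ by at most $L^{\mathrm{poly}(n)}$. There are at most $m$ iterations, so the total time is $L^{\mathrm{poly}(n)}$. ∎

The first iteration does not depend on the particular shape of the ranking conditions.

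**Corollary 4.8.** Let $\mathcal P_j\subseteq\mathbb Q^k$ be finitely many rational polyhedra. Let $q_j(\lambda;x)$ be integer polynomials, affine in $m$ unknowns $\lambda$ and of degree at most two in $x$. In time $L^{\mathrm{poly}(k+m)}$, where $L$ is the input size, one can find $\lambda\in\mathbb Q^m$ with $q_j(\lambda;\cdot)\ge0$ on $I(\mathcal P_j)$ for all $j$, or establish that none exists.

*Proof.* Homogenize with a new unknown $\lambda_0\ge0$. Lemma 2.1, Theorem 3.7 and Lemma 3.4 give bounds $\Lambda$ and $B$ as before. Compute a basis as in Step (b), and check whether one of its members has $\lambda_0>0$. ∎

## 5 Lower Bounds

Both problems are coNP-hard, since the reduction of Ben-Amram and Genaim [2014, Th. 3.1] produces loops that either have a linear ranking function or do not terminate. For the lexicographic problem we obtain more, by means of a loop that repeatedly evaluates a system of polynomials.

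**Definition 5.1.** Let $\mathcal P\subseteq\mathbb Q_+^k$ be a polyhedron, and let $f_1,\dots,f_r$ be integer polynomials in $k$ variables $v$. A *refutation* is a sequence $g_1,\dots,g_e$ of integer linear combinations of the $f_i$ such that, for every $v\in I(\mathcal P)$, some $g_j(v)$ is non-zero and the first such value is positive.

**Lemma 5.2.** Fix $D\ge2$. Given $\mathcal P$ and polynomials $f_i$ of degree at most $D$, one can construct in polynomial time an integer multipath loop with the following properties. If the $f_i$ have a common zero in $I(\mathcal P)$, the loop does not terminate. If they have a refutation, the loop has a lexicographic ranking function of degree at most $D$.

*Proof.* The loop has variables $v$ and $w$, which never change, and accumulators $z_1,\dots,z_r$. Consider each monomial $\mu=u_1\cdots u_d$ of degree $d\ge2$ that occurs in the system, where the $u_p$ are among the variables $v$. It has its own counters $c_1,\dots,c_{d-1}$. Write $a_{i\mu}$ for its coefficient in $f_i$.

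Every path requires $v\in\mathcal P$, $-w\le z_i\le w$ for all $i$, and $0\le c_p\le u_p$ for all counters. Variables not mentioned keep their values. There are three kinds of path.

- *Add*, for each $\mu$: if $c_{d-1}<u_{d-1}$, increment $c_{d-1}$ and add $a_{i\mu}u_d$ to each $z_i$.
- *Carry*, for each $\mu$ and $p<d-1$: if $c_p<u_p$ and $c_{p+1}=u_{p+1}$, increment $c_p$ and set $c_{p+1}$ to zero.
- *Restart*: if every monomial has $c_1=u_1$ and all its other counters zero, set all counters to zero and add the affine part of $f_i(v)$ to each $z_i$.

Define
$$\pi_\mu=\sum_{p<d}c_p\,u_{p+1}\cdots u_d,\qquad \phi_i=\sum_\mu a_{i\mu}\pi_\mu-z_i .$$
Then $\Delta\phi_i=0$ on Add and Carry, while $\Delta\phi_i=f_i(v)$ on Restart.

Suppose that $v$ is a common zero. Start with all counters and accumulators zero, run the counters as nested loops, and restart. The $\phi_i$ are unchanged, so the initial state recurs. For sufficiently large $w$ this is an infinite run.

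Now suppose that there is a refutation. To each member $g=\sum_i\alpha_if_i$ assign the component
$$\sum_i\alpha_i\phi_i+K\Big(w+\big(1+\textstyle\sum_jv_j\big)^D\Big).$$
For large $K$ it is non-negative under the guards. It drops by $g(v)$ on Restart and is unchanged on the other paths. These components, in order, rank every Restart transition.

Append the linear components $u_p-c_p$, ordered by increasing $p$ within each monomial. They rank the Add and Carry transitions. ∎

**Theorem 5.3.** LexQuadRF($\mathbb Z$) is PSPACE-hard when the number of variables is part of the input. This holds even for loops that either have an LQRF or do not terminate.

*Proof.* A random access machine over $\mathbb N$, with unit-cost addition, multiplication, truncated subtraction and integer division, can decide any PSPACE language in polynomial time [Bertoni et al. 1985]. These operations express comparisons and conditional assignments. A polynomial number of steps can therefore be unrolled into a straight-line program that starts from the constant $1$ and never divides by zero. Indirect reads are resolved by comparison with the addresses of earlier writes. So it is PSPACE-hard to decide whether such a program has a non-zero output.

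Give each instruction a result variable $u$ and, where needed, an auxiliary variable $t$. With operands $a$ and $b$, associate a polynomial $e$ as follows.

| Instruction | $e$ | Additional requirement |
|---|---|---|
| $1$ | $1-u$ | |
| $a+b$ | $a+b-u$ | |
| $ab$ | $ab-u$ | |
| $\lfloor a/b\rfloor$ | $a-bu-t$ | $t\le b-1$ is an inequality of $\mathcal P$ |
| $\max(a-b,0)$ | $a-b-u+t$ | $ut$ belongs to the system |

All variables are non-negative in $\mathcal P$. For every pair $\xi,\eta$ of the variables just introduced, add a variable $y_{\xi\eta}$ and put $y_{\xi\eta}-\xi\eta$ in the system.

Each $e$ has the form $\kappa\,\xi\eta+h$, where $\kappa\in\{0,\pm1\}$, $h$ is affine, and $\xi$ belongs to an earlier instruction if $\kappa\neq0$. Put $e$ in the system. For each variable $\zeta\in\{u,t\}$ of this instruction, also include
$$e_\zeta=\kappa\,\xi\,y_{\zeta\eta}+\zeta h .$$
Finally, include the output variable itself. All these polynomials have degree at most two. If the output is zero, the values of the computation and their products form a common zero.

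Suppose that the output is not zero. We build a refutation one instruction at a time. Let $Z$ be the set of points of $I(\mathcal P)$ at which the members chosen so far vanish. Assume that on $Z$ all variables of earlier instructions have their correct values, and let $\alpha$ be the value of $\xi$. On $Z$,
$$e_\zeta-\kappa\alpha\,(y_{\zeta\eta}-\zeta\eta)=\zeta e .$$
Also, on $Z$ the polynomial $e$ equals an integer affine function of $u$ and $t$. Hence $e^2$ agrees on $Z$ with an integer linear combination of the system. Append this combination, followed by $ut$ in the case of subtraction. These polynomials are non-negative on $Z$, and their vanishing forces the correct values of $u$ and $t$.

At the end, append the output variable, which is positive on the remaining set. Lemma 5.2 completes the reduction. ∎

The same construction indicates why our algorithm stops at degree two. For a positive integer $d$ that is not a cube, the *cubic Pell equation* is
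$$N_d(x,y,z):=x^3+dy^3+d^2z^3-3dxyz=1 .$$

**Theorem 5.4.** Consider the existence of a lexicographic ranking function of degree at most $D$ for an integer multipath linear-constraint loop.

(a) An algorithm for $D=3$ would decide whether a finite system of cubic Pell equations and linear inequalities has a solution in $\mathbb N$.

(b) For every $D\ge4$ the problem is undecidable.

*Proof.* For (a), apply the inequality of arithmetic and geometric means to $x^3$, $dy^3$ and $d^2z^3$. Since $d$ is not a cube, it gives $N_d\ge1$ on $\mathbb N^3\setminus\{0\}$. Let $\mathcal P$ consist of the given inequalities, non-negativity, and $x+y+z\ge1$ for each equation. The polynomials $N_d-1$ are non-negative on $I(\mathcal P)$, so they either have a common zero or form a refutation. Apply Lemma 5.2.

For (b), solvability in $\mathbb N$ of a system of quadratic equations is undecidable [Matiyasevich 1993]. The sum of the squares of its polynomials has degree at most four, and either has a zero or is a refutation by itself. ∎

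Part (b) is the expected consequence of Hilbert's tenth problem. In part (a), the solutions of each equation represent powers of a unit of $\mathbb Z[\sqrt[3]{d}]$. They form an infinite, exponentially sparse set, so Lemma 3.4 fails in degree three. We know of no decision procedure for linear constraints among the powers of arbitrarily many such units.

## 6 Related Work

The closest work is that of Ben-Amram and Genaim [2014]. We take from it the definition of lexicographic functions, the idea of witnesses made of a few transitions, and the greedy argument for least dimension, which extends that of Alias et al. [2010]. It also shows that the linear problems are polynomial for a fixed number of variables. Its proofs depend on finitely generated integer hulls. Ben-Amram et al. [2026] survey the later work on linear, lexicographic and multiphase functions.

Non-linear ranking functions have been synthesized by semidefinite relaxation [Cousot 2005], by finite differences [Bradley et al. 2005], and by real algebraic methods [Chen et al. 2007]. Zhu and Kincaid [2024] give a procedure for polynomial and lexicographic-polynomial functions that is complete relative to a weak theory of arithmetic. These methods accept non-linear loops, which we do not, but they are not complete for the standard integers.

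Termination of single-path loops has recently been settled. It is decidable over the reals [Karimov et al. 2026a] and the rationals [Wang and Tan 2026; Zhao et al. 2026], and undecidable over the integers [Karimov et al. 2026b; Zhao et al. 2026]. Over the integers, any decidable class of ranking functions must therefore miss some terminating loops, even with a single path.

Del Pia et al. [2017] proved that mixed-integer quadratic programming is in NP, which settles the checking of a given QRF. The decomposition along null directions in Section 3.1 follows their approach. The cone of quadratics that are non-negative on lattice points was studied by Erdahl [1992] for $\mathbb Z^k$, and from the dual side by Burer and Letchford [2014]. Dutour Sikirić et al. [2021] use a locally finite polyhedral structure among strictly copositive forms. Theorem 3.7 also covers families that meet the cone only on its boundary. Its descent in dimension is a form of facial reduction [Borwein and Wolkowicz 1981].

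The cells of Lemma 4.3 are those of Cook et al. [1992]. Cutting-plane methods that query integer points appear in Oertel et al. [2014]. Lemma 4.5 amounts to integer quadratic programming in fixed dimension, solved in the plane by Del Pia and Weismantel [2014]. We recall a recent preprint of Ari and Hildebrand [2026] that treats every fixed dimension using cells, parity classes and symmetric displacements, though we have not been able to consult it. We claim no novelty for Lemmas 4.3–4.5, and our proofs do not depend on that preprint.

## 7 Concluding Remarks

We have shown that exact synthesis of ranking functions over the integers extends from linear to quadratic polynomials. The problem remains polynomial for a fixed number of variables, while its lexicographic version becomes PSPACE-hard in general.

Corollary 4.8 applies to other certificates as well. It covers ranking functions with a separate quadratic at each node of a control-flow graph, and quadratic schedules for affine dependences. Since a QRF $\rho$ bounds the number of iterations from an enabled state $x$ by $\rho(x)+1$, the corollary also decides whether some QRF certifies a proposed quadratic iteration bound.

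Several questions remain open. We have not determined whether degree three is decidable. There is a gap between PSPACE and EXPTIME for LexQuadRF($\mathbb Z$), and for QuadRF($\mathbb Z$) our only lower bound is coNP-hardness. We have not treated irrational coefficients, for which null directions need not be rational. Finally, the bounds $\Lambda$ and $B$ are far too large for direct use, and the algorithm has not been implemented.

## References

C. Alias, A. Darte, P. Feautrier and L. Gonnord. Multi-dimensional rankings, program termination, and complexity bounds of flowchart programs. *SAS*, 2010.

C. Ari and R. Hildebrand. Preprint on integer quadratic programming in fixed dimension, 2026. Cited from memory.

A. M. Ben-Amram and S. Genaim. Ranking functions for linear-constraint loops. *J. ACM* 61(4), 2014. arXiv:1208.4041.

A. M. Ben-Amram, S. Genaim, J. Ouaknine and J. Worrell. Termination analysis of linear-constraint programs. *Found. Trends Program. Lang.* 10(1–2), 2026.

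A. Bertoni, G. Mauri and N. Sabadini. Simulations among classes of random access machines and equivalence among numbers succinctly represented. *Ann. Discrete Math.* 25, 1985.

J. M. Borwein and H. Wolkowicz. Facial reduction for a cone-convex programming problem. *J. Austral. Math. Soc.* 30, 1981.

A. R. Bradley, Z. Manna and H. B. Sipma. Termination of polynomial programs. *VMCAI*, 2005.

S. Burer and A. N. Letchford. Unbounded convex sets for non-convex mixed-integer quadratic programming. *Math. Program.* 143, 2014.

Y. Chen, B. Xia, L. Yang, N. Zhan and C. Zhou. Discovering non-linear ranking functions by solving semi-algebraic systems. *ICTAC*, 2007.

W. Cook, M. Hartmann, R. Kannan and C. McDiarmid. On integer points in polyhedra. *Combinatorica* 12, 1992.

P. Cousot. Proving program invariance and termination by parametric abstraction, Lagrangian relaxation and semidefinite programming. *VMCAI*, 2005.

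A. Del Pia, S. S. Dey and M. Molinaro. Mixed-integer quadratic programming is in NP. *Math. Program.* 162, 2017.

A. Del Pia and R. Weismantel. Integer quadratic programming in the plane. *SODA*, 2014.

M. Dutour Sikirić, A. Schürmann and F. Vallentin. A simplex algorithm for rational cp-factorization. *Math. Program.* 187, 2021.

R. Erdahl. A cone of inhomogeneous second-order polynomials. *Discrete Comput. Geom.* 8, 1992.

R. Kannan. Minkowski's convex body theorem and integer programming. *Math. Oper. Res.* 12, 1987.

T. Karimov, J. Ouaknine and J. Worrell. Termination is decidable for linear constraint loops over the reals. arXiv:2612.11770, 2026a.

T. Karimov, J. Ouaknine and J. Worrell. Termination is undecidable for linear constraint loops over the integers. arXiv:2612.41275, 2026b.

L. Khachiyan and L. Porkolab. Integer optimization on convex semialgebraic sets. *Discrete Comput. Geom.* 23, 2000.

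Yu. Matiyasevich. *Hilbert's Tenth Problem.* MIT Press, 1993.

T. Oertel, C. Wagner and R. Weismantel. Integer convex minimization by mixed integer linear optimization. *Oper. Res. Lett.* 42, 2014.

A. Schrijver. *Theory of Linear and Integer Programming.* Wiley, 1986.

S. A. Vavasis. Quadratic programming is in NP. *Inform. Process. Lett.* 36, 1990.

X. Wang and H. Tan. The arithmetic of nontermination in linear constraint loops. arXiv:2612.23692, 2026.

Y. Zhao, T. Zhao and T. Gan. On the termination of linear constraint loops. arXiv:2612.20477, 2026.

S. Zhu and Z. Kincaid. Breaking the mold: nonlinear ranking function synthesis without templates. *CAV*, 2024.
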